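# Data Dependent Isolation Kernel Density Estimation: Scale-Free Error Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a bias-variance theory for the adaptive Isolation Kernel density estimator (`IKDE`), which uses finitely many Voronoi diagrams whose centres are subsampled from the data. The original consistency theorem treats only uniformly distributed centres, and we show that its normalization is incorrect. After normalizing each cell by its volume, we prove a finite-sample $L^1$ bound for every density on $\mathbb R^d$, with no condition on support, tails or boundedness. Averaging cancels the first-order bias even though the diagrams are not stationary. With polynomial features for higher orders, the bound gives minimax rates, without logarithmic factors, on scale-invariant classes of every smoothness below $d$. We also find the exact leading bias at a point. On the Cauchy density with $d\ge3$, the normalized `IKDE` has error $O(n^{-2/(d+4)})$, whereas the Gaussian kernel estimator and stationary random partition ensembles cannot beat $n^{-2/(3d+2)}$ at any bandwidth.**

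***Index Terms*—Isolation Kernel, Kernel Density Estimation, Voronoi Diagram, Minimax Rate**

## I. Introduction

A kernel density estimator (KDE) is adaptive when its smoothing scale follows the local density. Ting, Washio, Wells and Zhang [1] obtained this behaviour from Isolation Kernel [2], [3], whose cells are small in dense regions and large in sparse ones. They called the estimator `IKDE`.

Their Theorem 1 states bias and variance bounds for a Lipschitz density and concludes consistency. It leaves three issues open: (a) the centres are uniform, so the kernel analysed is not adaptive; (b) infinitely many diagrams are averaged; and (c) no convergence rate is derived.

Two lines of work bear on these issues. The first obtains minimax rates for ensembles of random partitions that are generated independently of the data. The second allows Voronoi centres to follow the data distribution, but gives consistency, limit laws or first-order rates. To our knowledge, neither shows that averaging reduces the order of the bias for data dependent Voronoi cells, or that this dependence improves the rate.

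We prove both. The main idea is to measure smoothness on balls of equal *probability* rather than equal radius. Our results are:

1) A counterexample to Theorem 1 of [1] as stated, and a normalization that repairs the estimator.
2) An $L^1$ error bound for the data dependent estimator, valid for every density and every number of diagrams (Theorem 1).
3) Matching minimax lower bounds (Theorem 2).
4) Pointwise bias and variance for both uniform and data dependent centres, including the exact leading bias (Theorem 3).
5) A polynomial gain over stationary ensembles on heavy-tailed densities (Proposition 3).

Section II reviews earlier work. Sections III and IV define the kernel and the estimator, and Section V states the theorems. Computational cost, limitations and conclusions follow. The longer proofs are in the Appendix.

## II. Density estimation with random partitions

### A. Data independent partitions

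Arlot and Genuer [4] showed that averaging random partitions can reduce the order of the bias. Minimax regression rates up to smoothness two are known for Mondrian forests [5] and for more general stationary tessellations [6]. A debiased Mondrian forest reaches higher smoothness [7]. Hang [8] analysed density estimation with randomly transformed histograms.

The closest estimator to ours is that of Biscio and Lavancier [9]. They average count-over-volume estimates on Poisson–Voronoi and other tessellations, and obtain minimax Hölder rates for intensity estimation. Their theory uses a known bounded window and tessellations independent of the observations.

### B. Data dependent partitions and bandwidths

Moradi et al. [10] average Voronoi estimators over thinned copies of the data and study their mean and variance. Polianskii et al. [11] prove convergence of the measure defined by a Voronoi density estimator. Limit laws for the mass of a cell appear in [12], [13]. Bettinger, Portier and Saumard [14] obtain the pointwise rate $n^{-1/(d+2)}$ for Lipschitz regression on one Voronoi diagram, whose centres are an auxiliary sample from a regular, compactly supported distribution.

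Zhao and Lai [15] show that nearest neighbour density estimation can beat a fixed bandwidth on unbounded supports, although it does not reach their $L^1$ minimax bound. Selection methods are minimax, or nearly so, on Nikol'skii and Besov balls [16], [17].

### Section summary and a contrast with this work

The rates above refer to a fixed length scale, through a window, a density bound or a smoothness norm. Theorem 1 needs no such scale, and its constants do not depend on the density.

## III. Isolation Kernel and its normalization

Let $Y$ consist of $n$ independent points with density $\rho$ and law $\mu$ on $\mathbb R^d$. We write $|A|$ for volume and $B(x,r)$ for a closed ball.

A set of $\psi$ random centres defines a Voronoi diagram $H$, and $\theta(x)$ denotes the cell containing $x$. Isolation Kernel is $\kappa_\psi(x,y)=P(y\in\theta(x))$. For centres uniform on a region $\mathcal X_U$, the estimator analysed in [1] is

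$$\bar f_\psi(x)=\frac{\psi}{n|\mathcal X_U|}\sum_{y\in Y}\kappa_\psi(x,y).$$

Theorem 1 of [1] bounds its bias by a multiple of the Lipschitz constant of $\rho$ on its support. That bound is zero for a uniform density.

**Proposition 1.** *Let $d=1$ and let $\rho$ be uniform on $\mathcal X_U=[0,1]$. For all $n$ and all $\psi\ge2$,*

$$\int_0^1\mathbb E\bar f_\psi(x)\,dx\ \ge\ \frac32\cdot\frac{\psi(\psi-2)}{(\psi+1)(\psi+2)}.$$

*Hence the average bias is at least $1/2-o(1)$ as $\psi\to\infty$.*

*Proof.* The integral equals $\psi\,\mathbb E\sum_\theta|\theta\cap[0,1]|^2$. Each of the $\psi-2$ inner cells has half the length of two adjacent uniform spacings. The sum of these spacings is Beta$(2,\psi-1)$, with second moment $6/((\psi+1)(\psi+2))$. □

The cause is size bias: the cell containing a given point is larger on average than a typical cell.

With centres drawn from $\mu$, changing the constant does not help. Gibbs and Chen [13, Thm. 1.4] show that at every Lebesgue point with $\rho(x)>0$, the moments of $\psi\mu(\theta(x))$ have limits that depend on neither $\rho$ nor $x$. We therefore use the cell volumes.

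## IV. Normalized Isolation Kernel Density Estimator

Fix $2\le\psi\le n/2$ and $t\ge1$. Draw $t$ independent uniformly random $\psi$-subsets $\mathcal D_i\subset Y$, with Voronoi diagrams $H_i$.

Let $\mathcal P_m$ be the polynomials of degree less than $m$. For a bounded cell $\theta$, let $\kappa_\theta$ be the reproducing kernel of $\mathcal P_m$ in $L^2(\theta)$, extended by zero outside $\theta\times\theta$. For an unbounded cell put $\kappa_\theta=0$. Write $\kappa_H=\sum_{\theta\in H}\kappa_\theta$.

**Definition 1.** *The normalized `IKDE` of order $m$ is*

$$\hat f_m(x)=\frac1t\sum_{i=1}^t\frac1{n-\psi}\sum_{y\in Y\setminus\mathcal D_i}\kappa_{H_i}(x,y).$$

For $m=1$ we have $\kappa_\theta(x,y)=\mathbb 1(x,y\in\theta)/|\theta|$. So $\hat f_1$ is nonnegative and keeps the binary feature map of [1]. Only the stored weight of each cell changes.

In the *data independent version*, all centres are drawn independently from a density $q$, and the inner average runs over all of $Y$.

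## V. Normalized `IKDE` is a minimax optimal estimator

### A. Smoothness measured by mass

For a ball $B$, with the convention $0/0=0$, let

$$e_m(B)=\min_{p\in\mathcal P_m}\int_B|\rho-p|,\qquad e_*(B)=e_2(B)+\frac{e_1(B)^2}{\mu(B)}.$$

**Definition 2.** *For $j\in\{1,2,\dots\}\cup\{*\}$, the **mass modulus** $\omega_j(\delta)=\omega_j(\rho;\delta)$ is the supremum of $\sum_ie_j(B_i)$ over finite families of disjoint balls with $\mu(B_i)\le\delta$.*

This adapts Brudnyi's description of moduli of smoothness by packings [19], with mass in place of radius. We always have $\omega_m\le\omega_1\le1$ and $\omega_1^2\le\omega_*\le2\omega_1$.

**Proposition 2.**

*(a) The moduli are invariant under translation, rotation and rescaling of the data. For a finite mixture,*
$$\omega_j\Big(\sum_i\pi_i\rho_i;\delta\Big)\le\sum_i\pi_i\,\omega_j(\rho_i;\delta/\pi_i).$$

*(b) For every density, $\omega_j(\delta)\to0$ as $\delta\to0$, and $\omega_j(\delta)\ge\delta$ for $\delta<1$.*

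*(c) If $d\ge2$, then $\omega_1(\delta)\le C_d\,\delta^{1/d}\,\mathrm{TV}(\rho^{1-1/d})$, where $\mathrm{TV}$ is the total variation of a function. If $d\ge3$ and $v=\rho^{1-2/d}$ has the indicated weak derivatives, then*
$$\omega_*(\delta)\le C_d\,\delta^{2/d}J(\rho),\qquad J(\rho)=\int\big(|D^2v|+|\nabla\sqrt v|^2\big).$$

*(d) Let $\nu>0$ and $\langle x\rangle=1+|x|$. Suppose $\rho\ge c\langle x\rangle^{-d-\nu}$ and $|D^i\rho|\le C_i\langle x\rangle^{-d-\nu-i}$ for all $i\ge0$, as holds for Student densities. Let $0<s<d$. Then $\omega_m(\delta)=O(\delta^{s/d})$ if $s\le m$, and $\omega_*(\delta)=O(\delta^{s/d})$ if $s\le2$.*

### B. Bias and variance for every density

**Theorem 1.** *Let $\rho$ be any density on $\mathbb R^d$, $2\le\psi\le n/2$ and $t\ge1$.*

*(a) The estimator with binary features satisfies $\|\mathbb E\hat f_1-\rho\|_1\le C_d\,\omega_*(1/\psi)$ and*
$$\mathbb E\|\hat f_1-\rho\|_1\le C_d\left[\omega_*(1/\psi)+\frac{\omega_1(1/\psi)}{\sqrt t}+\sqrt{\frac\psi n}\right].$$

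*(b) For every $m\ge1$,*
$$\mathbb E\|\hat f_m-\rho\|_1\le C_{d,m}\left[\omega_m(1/\psi)+\sqrt{\frac\psi n}\right].$$

The three terms in (a) are the bias, the cost of using finitely many diagrams, and the sampling error. The first-order modulus $\omega_1$ appears only in the term that averaging removes. By Proposition 2(b), consistency follows for every density and every $t$ when $\psi\to\infty$ and $\psi/n\to0$.

The proof is in Appendices A–C.

### C. Minimax rates

Let $\mathcal F_j(s,L)$ be the set of densities with $\omega_j(\delta)\le L\delta^{s/d}$ for all $\delta>0$. By Proposition 2(b), it is empty when $s>d$.

**Theorem 2.** *Let $0<s<d$, and let either $j=m\ge s$, or $j=*$ and $s\le2$. There are $L_0,c,C>0$, depending only on $d,s,j$, such that for $L_0\le L\le n^{s/d}$,*

$$c\,\varepsilon_n\le\inf_{\hat f}\sup_{\rho\in\mathcal F_j(s,L)}\mathbb E\|\hat f-\rho\|_1\le C\varepsilon_n,\qquad\varepsilon_n=L^{\frac d{2s+d}}\,n^{-\frac s{2s+d}}.$$

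*The infimum is over all estimators. With $\psi=\min(\lceil n\varepsilon_n^2\rceil,\lfloor n/2\rfloor)$, the upper bound is attained by $\hat f_m$ with any $t\ge1$ when $j=m$, and by $\hat f_1$ with any $t\ge1/\varepsilon_n$ when $j=*$.*

For example, let $d\ge3$ and consider any mixture of $N$ isotropic Gaussian or Cauchy densities. By Proposition 2 it lies in $\mathcal F_*(2,C_dN^{2/d})$. So $\hat f_1$ achieves error $C_d(N/n)^{2/(d+4)}$, whatever the weights, locations and scales of the components.

### D. Bias and variance at a point

The next theorem covers the data independent version with centre density $q$, and the data dependent version, for which $q=\rho$. Let $\theta_0$ be the cell containing the origin in a Poisson–Voronoi tessellation of unit intensity, and put

$$b_d=\frac1{2d}\,\mathbb E\Big[\frac1{|\theta_0|}\int_{\theta_0}|y|^2dy\Big].$$

**Theorem 3.** *Let $\rho$ and $q$ be bounded, with $q$ positive and continuous at $x$. Let $\psi\to\infty$ with $\psi\le n/2$.*

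*(a) If $\rho$ is Lipschitz near $x$, then, uniformly in $t$,*
$$\mathbb E\hat f_1(x)-\rho(x)=O(\psi^{-1/d}),\qquad\operatorname{Var}\hat f_1(x)=O\Big(\frac\psi n+\frac{\psi^{-2/d}}t\Big).$$

*(b) If $\rho$ is $C^2$ and $q$ is $C^1$ near $x$, then*
$$\mathbb E\hat f_1(x)-\rho(x)=b_d\,\psi^{-2/d}\operatorname{div}\big(q^{-2/d}\nabla\rho\big)(x)+o(\psi^{-2/d}).$$

For uniform $q$, part (a) is a corrected form of Theorem 1 of [1] at interior points, with rates and finite $t$.

For $q=\rho$, the divergence in (b) is $\Delta\log\rho$ when $d=2$, and $\frac d{d-2}\Delta\rho^{1-2/d}$ otherwise. Suppose $d\ge3$ and $\rho$ is bounded, positive and $C^2$, with $J(\rho)<\infty$. By Liouville's theorem, $\Delta\rho^{1-2/d}\not\equiv0$. Fatou's lemma, Theorem 1 and Proposition 2(c) then give

$$\|\mathbb E\hat f_1-\rho\|_1\asymp\psi^{-2/d}.$$

So the bias bound has the exact order for each such density.

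### E. Relation to ordinary KDE

Heavy tails are known to slow down a fixed-bandwidth KDE in $L^1$ [18]. We need the following explicit form of this fact.

**Proposition 3.** *Let $\rho$ be as in Proposition 2(d). Let $f_\sigma$ be the KDE with bandwidth $\sigma$ whose kernel is a fixed symmetric probability density. There is $c>0$ such that for all $n$,*
$$\inf_{\sigma>0}\mathbb E\|f_\sigma-\rho\|_1\ge c\,n^{-2\nu/(2d+2\nu+d\nu)}.$$
*The same holds for an average of any number of histograms built on $\sigma$-rescaled copies of a stationary random tessellation that has bounded cells and is independent of the data.*

For the Cauchy density, $\nu=1$ and this lower bound is $n^{-2/(3d+2)}$. For $d\ge3$, the estimator $\hat f_1$ achieves $n^{-2/(d+4)}$ for every $\nu>0$. In three dimensions the two exponents are $2/11$ and $2/7$.

## VI. Time complexities

Locating a point in all diagrams costs $O(dt\psi)$, as in [1]. In Theorem 2 one may take $t\psi=O(n\varepsilon_n)$ with binary features and $t\psi=O(n\varepsilon_n^2)$ with polynomial features. Both are sublinear in $n$ for fixed $L$.

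Normalization adds a one-off computation of the volumes, or polynomial moments, of $t\psi$ polytopes. This is expensive in high dimensions. Our analysis assumes that it is done exactly.

## VII. Discussion

The classes $\mathcal F_j(s,L)$ contain densities with arbitrarily high peaks and widely separated scales, and they differ from the classes of [16], [17]. We do not claim that a single $\psi$ is optimal on ordinary Hölder or Besov balls.

The tuning in Theorem 2 uses $s$ and $L$, and the lower bound leaves out the endpoint $s=d$. The hypersphere implementation of Isolation Kernel is not covered. Proposition 1 concerns density estimation only, and does not contradict the anomaly detection experiments of [1].

## VIII. Conclusions

Once its cells are normalized by volume, the data dependent `IKDE` satisfies a scale-free error bound for every density. Averaging removes its first-order bias, and the resulting rates are minimax optimal on the classes defined by the mass moduli. On heavy-tailed densities, data dependence gives a polynomially faster rate than stationary partitions can reach.

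## References

[1] K. M. Ting, T. Washio, J. R. Wells, and H. Zhang, "Isolation kernel density estimation," in *Proc. IEEE ICDM*, 2021.

[2] K. M. Ting, Y. Zhu, and Z.-H. Zhou, "Isolation kernel and its effect on SVM," in *Proc. ACM SIGKDD*, 2018.

[3] X. Qin, K. M. Ting, Y. Zhu, and V. C. S. Lee, "Nearest-neighbour-induced isolation similarity and its impact on density-based clustering," in *Proc. AAAI*, 2019.

[4] S. Arlot and R. Genuer, "Analysis of purely random forests bias," arXiv:1407.3939, 2014.

[5] J. Mourtada, S. Gaïffas, and E. Scornet, "Minimax optimal rates for Mondrian trees and forests," *Ann. Statist.*, vol. 48, 2020.

[6] E. O'Reilly and N. M. Tran, "Minimax rates for high-dimensional random tessellation forests," arXiv:2109.10541, 2021.

[7] M. D. Cattaneo, J. M. Klusowski, and W. G. Underwood, "Inference with Mondrian random forests," arXiv:2310.09702, 2023.

[8] H. Hang, "Histogram transform ensembles for density estimation," arXiv:1911.11581, 2019.

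[9] C. A. N. Biscio and F. Lavancier, "Nonparametric intensity estimation of spatial point processes by random forests," arXiv:2511.09307, 2025.

[10] M. M. Moradi et al., "Resample-smoothing of Voronoi intensity estimators," *Stat. Comput.*, vol. 29, 2019.

[11] V. Polianskii et al., "Voronoi density estimator for high-dimensional data: Computation, compactification and convergence," arXiv:2206.08051, 2022.

[12] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, "On the measure of Voronoi cells," *J. Appl. Probab.*, vol. 54, 2017.

[13] I. Gibbs and L. Chen, "Asymptotic properties of random Voronoi cells with arbitrary underlying density," arXiv:1811.11670, 2018.

[14] J. Bettinger, F. Portier, and A. Saumard, "Pointwise convergence of purely random partition estimators: From random trees to prototype rules," arXiv:2608.08360, 2026.

[15] P. Zhao and L. Lai, "Analysis of KNN density estimation," arXiv:2010.00438, 2020.

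[16] A. Goldenshluger and O. Lepski, "On adaptive minimax density estimation on $\mathbb R^d$," *Probab. Theory Related Fields*, vol. 159, 2014.

[17] M. Sart, "Minimax bounds for Besov classes in density estimation," *Electron. J. Statist.*, vol. 15, 2021.

[18] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[19] Yu. A. Brudnyi, "Spaces defined by means of local approximations," *Trudy Moskov. Mat. Obshch.*, vol. 24, 1971.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[21] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[22] M. D. Penrose and J. E. Yukich, "Weak laws of large numbers in geometric probability," *Ann. Appl. Probab.*, vol. 13, 2003.

[23] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

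[24] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

In Appendices A–C, the positive constants $c,C$ depend only on $d$ and $m$ unless stated otherwise, and may change from line to line. Throughout, $X\sim\mu$.

### A. Balls of equal mass

Put $a_m(B)=e_m(B)/\mu(B)\in[0,1]$. For $0<\delta<1$, let $B_\delta(x)$ be the smallest ball centred at $x$ with mass $\delta$. Its radius is positive and 1-Lipschitz in $x$. Set $a_m(x,\delta)=a_m(B_\delta(x))$ for $\delta<1$, and $a_m(x,\delta)=1$ for $\delta\ge1$.

For balls $B'\subset B$ with radii $r'\le r$, equivalence of norms on $\mathcal P_m$ gives

$$\sup_B|p|\le C\,(r/r')^{m-1}\,|B'|^{-1}\int_{B'}|p|,\qquad p\in\mathcal P_m.\tag{1}$$

**Lemma 1.** *Let $B$ have radius $r$.*

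*(i) For $A\subset B$, $\mu(A)\le\big(C|A|/|B|+a_m(B)\big)\mu(B)$.*

*(ii) For each $\eta\in(0,1]$ there is $c_\eta>0$ such that, if $a_m(B)\le c_\eta$, every ball in $B$ of radius at least $\eta r$ has mass at least $c_\eta\mu(B)$.*

*Proof.* A best polynomial $p$ on $B$ satisfies $\mu(B)-e_m(B)\le\int_B|p|\le2\mu(B)$. Also, $\mu(A)$ differs from $\int_A|p|$ by at most $e_m(B)$. Apply (1) with $B'=B$ for (i), and with $B'$ the smaller ball for (ii). □

The first claim of the next lemma is a form of Stone's lemma [21].

**Lemma 2.** *For $\delta<1$ and every $y$, $\mu\{x:y\in B_\delta(x)\}\le C\delta$. Moreover, $\mathbb E\,e_j(B_\delta(X))\le C\delta\,\omega_j(\delta)$.*

*Proof.* Draw $N=\lfloor1/\delta\rfloor$ independent points $X_i\sim\mu$. Keep $B_\delta(X_i)$ if it contains none of the other points. Given $X_i$, this has probability $(1-\delta)^{N-1}\ge1/e$.

By Besicovitch's covering theorem [20, §1.5], the centres of the kept balls are covered by at most $C_d$ subfamilies of disjoint kept balls. Each such centre lies in only one kept ball, so every kept ball is used. Hence, for every nonnegative measurable function $F$ of a ball,

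$$\mathbb EF(B_\delta(X))\le C\delta\sup\sum_iF(B_i),$$

with the supremum as in Definition 2. Take $F(B)=\mathbb 1(y\in B)$, and then $F=e_j$. □

**Lemma 3.** *For $l\in\{1,2\}$ and $\delta>0$, $\mathbb E\,a_m(X,2\delta)^l\le C\,\mathbb E\,a_m(X,\delta)^l$.*

*Proof.* We may assume $\delta<1$. Put

$$A(x)=a_m(x,\delta)+\delta^{-1}\int_{B_\delta(x)}a_m(y,\delta)\,\mu(dy).$$

Jensen's inequality, Fubini's theorem and Lemma 2 give $\mathbb EA(X)^l\le C\,\mathbb Ea_m(X,\delta)^l$. It therefore suffices to find a constant $\Lambda>1$ with

$$a_m(x,\delta')\le CA(x)\quad\text{for }\delta\le\delta'\le\Lambda\delta,\tag{2}$$

and to iterate a bounded number of times. Since $a_m\le1$, we may assume that $A=A(x)$ is below a small constant, which is chosen last.

Let $B=B_\delta(x)$ have radius $r$ and best polynomial $p$. For a constant $\eta$ fixed below, choose boundedly many balls of radius $\eta r$ inside $B$, such that each point of $B$ is within $3\eta r$ of every point of one of them. By Lemma 1(ii), each has mass at least $c_\eta\delta$. So each contains a point $y$ with $a_m(y,\delta)\le A/c_\eta$. Select one such point from each.

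The radius $r_y$ of $B_\delta(y)$ is at most $2r$. Shrinking $B$ towards $y$ gives a ball $B'\subset B\cap B_\delta(y)$ of radius $r_y/2$. Lemma 1(ii) in $B_\delta(y)$ and Lemma 1(i) in $B$ yield

$$c_{1/2}\,\delta\le\mu(B')\le\big(C(r_y/r)^d+A\big)\delta.$$

Thus $r_y\ge\gamma r$ for a constant $\gamma\in(0,1]$ that does not depend on $\eta$. Take $\eta=\gamma/6$. The selected balls $B_\delta(y)$ then cover $B^+=B(x,(1+\gamma/2)r)$.

A best polynomial $p_y$ on $B_\delta(y)$ satisfies $\int_{B'}|p-p_y|\le CA\delta$. By (1), the same bound holds on $B_\delta(y)$. Summing over the selected points gives $\int_{B^+}|\rho-p|\le CA\delta$.

In particular, $a_m(B^+)\le CA$. Up to a null set, the shell $B^+\setminus B$ contains a ball of radius $\gamma r/4$. Lemma 1(ii) therefore gives $\mu(B^+)\ge(1+c)\delta$. With $\Lambda=1+c/2$, we have $\Lambda\delta<1$ and $B_{\delta'}(x)\subset B^+$. This proves (2). □

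### B. Localization and reflection of a cell

We use a stabilization radius, in the sense of [22], and a Lindeberg-type exchange of one centre at a time.

Call a set $S$ of centres *dense at $(x,u)$* if every point of $B(x,u)$ is within $u/10$ of $S$. In that case $\theta(x)\cap B(x,u)\subset B(x,u/5)$, so $\theta(x)\subset B(x,u/5)$ by convexity. Both the property and, when it holds, the cell are determined by $S\cap B(x,2u)$.

Fix $x$ and radii $0<u_0<\dots<u_{K-1}$. Let $T(S)$ be the least $k<K$ such that $S$ is dense at $(x,u_k)$, with $T=\infty$ if there is none. Let $\xi(S)$ be the centroid of $\theta(x)$ minus $x$ if $T<\infty$, and $\xi(S)=0$ otherwise.

Let $Z=\{Z_1,\dots,Z_\psi\}$ be independent points with density $q$. Define

$$W_i=\{Z_1,\dots,Z_{i-1},\,2x-Z_{i+1},\dots,2x-Z_\psi\},$$

$$G(y)=\frac1\psi\sum_{i=1}^\psi\mathbb E\big[\xi(W_i\cup\{y\})-\xi(W_i)\big].$$

**Lemma 4.** *Suppose that for each $k<K$, every ball of radius $u_k/20$ in $B(x,2u_k)$ has $q$-mass at least $c_02^k/\psi$. With constants depending on $d$ and $c_0$, we have $P(T\ge k)\le Ce^{-c2^k}$ for $0\le k\le K$, both for $Z$ and for every $W_i$. Furthermore,*

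$$2\,\mathbb E\xi(Z)=\psi\int G(y)\big(q(y)-q(2x-y)\big)\,dy,\tag{3}$$

$$|G(y)|\le C\sum_{k<K}u_ke^{-c2^k}\,\mathbb 1(|y-x|\le2u_k).\tag{4}$$

*Proof.* Cover $B(x,u_k)$ by boundedly many balls of radius $u_k/20$ centred in it. If all are occupied, the set is dense at $(x,u_k)$. There are at least $\psi/2$ independent points. Each of them, reflected or not, hits a given ball with probability at least $c_02^k/\psi$. This gives the tail bound.

Reflecting all points through $x$ preserves $T$ and changes the sign of $\xi$. Reflecting them one at a time therefore gives

$$2\,\mathbb E\xi(Z)=\sum_i\int\mathbb E\xi(W_i\cup\{y\})\big(q(y)-q(2x-y)\big)\,dy.$$

The last factor integrates to zero, so we may subtract $\mathbb E\xi(W_i)$. This proves (3).

Adding a point cannot increase $T$. On $\{T(W_i)=k\}$, the difference in the definition of $G$ is thus at most $2u_k/5$ in norm, and it vanishes if $|y-x|>2u_k$. On $\{T(W_i)=\infty\}$, the same holds with $k=K-1$. The tail bound now gives (4). □

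### C. Proof of Theorem 1

Put $\delta=1/\psi$, and define

$$\Pi_H\phi(x)=\int\kappa_H(x,y)\phi(y)\,dy,\qquad\bar\rho=\frac1t\sum_i\Pi_{H_i}\rho.$$

**Step 1: sampling error.** By John's theorem, a bounded cell has an affine image lying between $B(0,1)$ and $B(0,d)$. So (1) gives $\sup_\theta p^2\le C|\theta|^{-1}\int_\theta p^2$ for $p\in\mathcal P_m$, and hence $|\kappa_\theta|\le C/|\theta|$.

Given $\mathcal D_i$, the other $n-\psi$ points are independent with law $\mu$. The integrated variance of the $i$-th estimate on a bounded cell is at most

$$\frac1{n-\psi}\int_\theta\kappa_\theta(y,y)\,\mu(dy)\le\frac{C\mu(\theta)}{n|\theta|}.$$

Apply Cauchy–Schwarz within each cell and then over the $\psi$ cells. Averaging over $i$ gives

$$\mathbb E\|\hat f_m-\bar\rho\|_1\le C\sqrt{\psi/n}.\tag{5}$$

**Step 2: scales around a point.** For a point $x_0$, let $a_{j,k}=a_j(x_0,2^k\delta)$. When $2^k\delta<1$, let $B_k=B_{2^k\delta}(x_0)$, with radius $r_k$.

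Put $\epsilon=\min(1/4,c_{1/60})$, and let $K$ be the least $k\ge0$ with $a_{m,k}>\epsilon$. Then $K$ is finite, and $B_k$ is defined for all $k<K$. Applying Lemma 1(i) to $B_{k-1}\subset B_k$ shows that $r_k\le C^kr_0$ for $k<K$.

We write $w_k$ for any sequence of the form $C^{k+1}e^{-c2^k}$. For $k<K$, let $F_k$ be the event that some ball of radius $r_k/30$ in $B_k$ contains no centre. Let $F_{-1}$ be the sure event. Each such ball contains one of boundedly many fixed balls of radius $r_k/60$ in $B_k$. So Lemma 1(ii) gives, for either $\psi$ or $\psi-1$ independent centres,

$$P(F_{k-1})\le w_k,\qquad0\le k\le K.\tag{6}$$

Outside $F_k$, the centres are dense at $(x,r_k/3)$ for every $x\in B^-:=B(x_0,r_0/3)$. Note also that $B(x,2r_k/3)\subset B_k$ for these $x$.

Finally, Lemmas 2 and 3 give

$$\int\sum_{k\ge0}w_ka_{m,k}\,\mu(dx_0)\le C\omega_m(\delta),\qquad\int\sum_{k\ge0}w_k\big(a_{2,k}+a_{1,k}^2\big)\,\mu(dx_0)\le C\omega_*(\delta).\tag{7}$$

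**Step 3: proof of (b).** Let $\operatorname{err}(\theta)=\int_\theta|\rho-\Pi_H\rho|$. On a bounded cell, $\Pi_H$ reproduces $\mathcal P_m$ and has $L^1$ operator norm at most $C$. So $\operatorname{err}(\theta)\le Ce_m(B)$ whenever $\theta\subset B$. Also, $\operatorname{err}(\theta)\le C\mu(\theta)$ for every cell.

Condition on one centre being $x_0$, and let $\theta$ be its cell. Put $V(y)=\mu(B(y,|y-x_0|))$. Lemma 2 gives $\mu\{V<u\}\le Cu$. Two points $y,y'$ both lie in $\theta$ with probability at most $e^{-\psi(V(y)+V(y'))/4}$. Integrating gives $\mathbb E\mu(\theta)^2\le C\delta^2$.

Now split according to the first $k<K$ for which $F_k$ fails. If there is none, use Cauchy–Schwarz. This gives

$$\mathbb E\operatorname{err}(\theta)\le C\sum_{k<K}P(F_{k-1})\,2^k\delta\,a_{m,k}+C\delta\,P(F_{K-1})^{1/2}\le\delta\sum_{k\le K}w_ka_{m,k},$$

where the last step uses (6) and $a_{m,K}>\epsilon$. Integrate over $x_0$ and sum over the $\psi$ centres. By (7), $\mathbb E\|\Pi_H\rho-\rho\|_1\le C\omega_m(\delta)$. Together with (5), this proves (b).

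**Step 4: reduction of (a) to a local bound.** Let $m=1$. Since $\bar\rho\ge0$ and $\int\bar\rho\le1$,

$$\mathbb E\|\bar\rho-\rho\|_1\le2\int g,\qquad\text{where }g=\mathbb E(\rho-\bar\rho)_+\le\rho.$$

By Markov's inequality and Lemma 2, the points with $a_1(x,\delta)>\epsilon$ contribute at most $C\omega_*(\delta)$ to $\int g$.

For any other $x$, consider the points $x_0$ whose distance from $x$ is at most a quarter of the radius of $B_\delta(x)$. By Lemma 1(ii), they have mass at least $c\delta$. Each of them has $x\in B^-$, because the radius is 1-Lipschitz. By Fubini's theorem,

$$\int g\le C\omega_*(\delta)+\frac C\delta\int\Big(\int_{B^-}g\Big)\mu(dx_0).\tag{8}$$

With $\tau=1/t+\psi/n$, we claim that

$$\int_{B^-}g\le\delta\sum_{k\le K}w_k\big(a_{2,k}+a_{1,k}^2\big)+C\delta\,a_{1,0}\sqrt\tau.\tag{9}$$

The risk bound in (a) follows from (5), (7), (8), (9) and $\omega_1\le1$. The function $\mathbb E\hat f_1=\mathbb E\Pi_H\rho$ does not depend on $t$ or $n$. So the bias bound follows from Jensen's inequality on letting $t,n\to\infty$.

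**Step 5: proof of (9).** If $K=0$, the left side is at most $\delta\le\epsilon^{-2}\delta a_{1,0}^2$. Assume $K\ge1$, and let $\ell$ be a best affine approximation to $\rho$ on $B_0$.

On $B_0$, compare $\ell$ with the best constant for $B_0$, and with the best affine function for $B_k$. The $L^1(B_0)$ distances are at most $2e_1(B_0)$ and $2e_2(B_k)$. By (1) and $r_k\le C^kr_0$,

$$|\nabla\ell|\,|B_0|\le C\delta a_{1,0}/r_0,\qquad\int_{B_k}|\rho-\ell|\le C^{k+1}\delta a_{2,k}\quad(k<K).\tag{10}$$

For $x\in B^-$, Lemma 4 applies with $q=\rho$ and $u_k=r_k/3$. On $\{T<\infty\}$ we have $\Pi_H\ell(x)=\ell(x)+\nabla\ell\cdot\xi$. On $\{T=\infty\}$ we use $\Pi_H\rho\ge0$. In both cases,

$$\rho(x)-\Pi_H\rho(x)\le-\nabla\ell\cdot\xi+R_H(x),$$

where

$$R_H=|\rho-\ell|+\mathbb 1(T<\infty)\,\Pi_H|\rho-\ell|+\mathbb 1(T=\infty)\,\rho.$$

Writing $\bar\xi=t^{-1}\sum_i\xi(\mathcal D_i)$, we obtain

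$$g(x)\le\mathbb ER_H(x)+|\nabla\ell|\,\mathbb E|\bar\xi|.\tag{11}$$

If $T=k$ at $x$, then $F_{k-1}$ occurs and $\theta(x)\subset B_k$. If $T=\infty$, then $F_{K-1}$ occurs. These events do not depend on $x$, and $\Pi_H$ is an $L^1$ contraction. Therefore

$$\int_{B^-}\mathbb ER_H\le\delta a_{2,0}+\sum_{k<K}P(F_{k-1})\int_{B_k}|\rho-\ell|+\delta P(F_{K-1}).$$

By (6), (10) and $a_{1,K}>\epsilon$, this is bounded by the first term of (9).

It remains to bound the second term of (11). Subtracting the best constant on $B_k$ shows that

$$\int_{B(x,2u_k)}|\rho(y)-\rho(2x-y)|\,dy\le2e_1(B_k).$$

So (3) and (4) give $|\mathbb E\xi|\le r_0\sum_{k<K}w_ka_{1,k}$. The tail bound in Lemma 4 gives $\mathbb E|\xi|^2\le Cr_0^2$.

Given $Y$, the vectors $\xi(\mathcal D_i)$ are independent, and their common mean is a U-statistic of order $\psi$. The variance of such a U-statistic is at most $\psi/n$ times that of its kernel [23]. Hence

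$$\mathbb E|\bar\xi-\mathbb E\xi|^2\le\tau\,\mathbb E|\xi-\mathbb E\xi|^2\le C\tau r_0^2.\tag{12}$$

By (10), the second term of (11) integrates over $B^-$ to at most

$$C\delta\,a_{1,0}\Big(\sum_{k<K}w_ka_{1,k}+\sqrt\tau\Big).$$

The inequality $2a_{1,0}a_{1,k}\le a_{1,0}^2+a_{1,k}^2$ completes the proof of (9). □

### D. Proof of Proposition 2

(a) Invariance is immediate. For a mixture, $e_j(\rho;B)\le\sum_i\pi_ie_j(\rho_i;B)$, using Cauchy–Schwarz when $j=*$. Also, $\mu(B)\le\delta$ implies $\mu_i(B)\le\delta/\pi_i$.

(b) For the limit it suffices to treat $\omega_1$. Given $\eta>0$, choose a continuous, compactly supported $\phi$ with $\|\rho-\phi\|_1\le\eta$. By uniform continuity, there is $r>0$ such that the balls which miss the support of $\phi$, or have radius at most $r$, contribute at most $2\eta$ in total. The number of remaining disjoint balls is bounded in terms of $\phi$ and $r$, and each contributes at most $\delta$.

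For the lower bound, fix $\delta<1$ and let $|x|\to\infty$, so that $|B_\delta(x)|\to\infty$. Apply Lemma 1(i) with $A=B_\delta(x)\cap B(0,R)$, and then let $R\to\infty$. This gives $a_m(x,\delta)\to1$, so $\omega_m(\delta)\ge\delta$. Finally, $\omega_*\ge\omega_2$.

(c) We sum a Sobolev inequality over sets of small mass, in the manner of Birman and Solomyak [24]. Let $\mathrm{TV}_B$ and $J_B$ be the two functionals restricted to the interior of $B$. It suffices to prove

$$e_1(B)\le C\mu(B)^{1/d}\,\mathrm{TV}_B,\qquad e_*(B)\le C\mu(B)^{2/d}J_B.$$

Both inequalities are unchanged by dilation and by multiplying $\rho$ by a constant. So take $B$ to be the unit ball, with $\mu(B)=1$.

Write $\rho=u^p$, where $p=d/(d-1)$ for the first inequality and $p=2d/(d-2)$ for the second. Let $\bar u\le C$ be the mean of $u$ on $B$. Hölder's inequality gives

$$e_1(B)\le\int_B|u^p-\bar u^p|\le C\|u-\bar u\|_{L^p(B)}.$$

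By the Sobolev–Poincaré inequalities [20], the last norm is at most $C\,\mathrm{TV}_B$ in the first case, and at most $C\sqrt{J_B}$ in the second.

In the second case $u^2=v$. We may assume $J_B\le1$, since $e_*(B)\le2$. Taylor's formula gives

$$\Big|u^p-\bar u^p-\tfrac p2\bar u^{p-2}(v-\bar u^2)\Big|\le C\big(|u-\bar u|^2+|u-\bar u|^p\big).$$

The right side integrates to at most $CJ_B$. Two applications of Poincaré's inequality approximate $v$ by an affine function within $CJ_B$ in $L^1(B)$. So $e_2(B)\le CJ_B$.

(d) Here constants may depend on $\rho$. Let $B$ have radius $r$ and mass at most $\delta$. For $y\in B$, put $\lambda=\min(1,r/\langle y\rangle)$. Then $a_i(B)\le C\lambda^i$ for each fixed $i$. This follows from Taylor's formula if $r\le\langle y\rangle/4$, and is trivial otherwise.

The ball $B$ contains a ball of radius $\min(r,\langle y\rangle/4)$ that contains $y$. Hence $\lambda^d\langle y\rangle^{-\nu}\le C\delta$. In both stated cases, therefore,

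$$e_j(B)/\mu(B)\le C\lambda^s\le C\delta^{s/d}\langle y\rangle^{\nu s/d}\quad\text{for all }y\in B.$$

Integrate against $\mu$ over $B$ and sum over disjoint balls. The moment $\mathbb E\langle X\rangle^{\nu s/d}$ is finite because $s<d$. □

### E. Proof of Theorem 2

Write $\varepsilon=\varepsilon_n\le1$, so that $L(n\varepsilon^2)^{-s/d}=\varepsilon$. For $L_0$ large, $2\le\psi\le n/2$ and $\psi\asymp n\varepsilon^2$. The upper bounds follow from Theorem 1 and $\omega_1^2\le\omega_*$.

For the lower bound we use Assouad's method [25]. Fix a density $\rho_0$ as in Proposition 2(d) that is constant on $Q=[0,1]^d$. Divide $Q$ into $N$ cubes of side $h=1/\lceil(n\varepsilon^2)^{1/d}\rceil$.

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=0$ and $|\phi|\le1$. Let $\phi_i$ be its copy on the $i$-th cube, with the same height. For $\zeta\in\{\pm1\}^N$, define the density

$$\rho_\zeta=\rho_0\Big(1+\alpha\sum_i\zeta_i\phi_i\Big),\qquad\alpha=\gamma\varepsilon,$$

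where $\gamma\le1/2$ is a small constant. Then $\rho_\zeta\ge\rho_0/2$.

Let a ball $B$ of radius $r$ meet $Q$ and have $\mu_\zeta(B)\le\delta$. Its mass is at least $c\min(r,1)^d$. Approximate $\rho_\zeta-\rho_0$ on $B$ by its Taylor polynomial in $\mathcal P_k$ if $r\le h$, and by zero otherwise. The $L^1(B)$ error is at most

$$C\alpha\min(r,1)^d\min(1,r/h)^k\le C\alpha\,\mu_\zeta(B)\min(1,N\delta)^{k/d}.$$

Use $k=m$ when $j=m$, and $k=1,2$ when $j=*$. Summing over disjoint balls gives

$$\omega_j(\rho_\zeta;\delta)\le4\omega_j(\rho_0;2\delta)+C\alpha(N\delta)^{s/d}\le(C+C\gamma L)\,\delta^{s/d}.$$

So $\rho_\zeta\in\mathcal F_j(s,L)$ when $\gamma$ is small and $L_0$ is large.

Two densities that differ in one sign have $\chi^2$ divergence at most $C\alpha^2/N\le C\gamma^2/n$. For small $\gamma$, their $n$-fold products are within $1/2$ in total variation. Their $L^1$ distance on the corresponding cube is at least $c\alpha/N$. Every estimator therefore has average risk at least $c\alpha/N$ on that cube under the two densities. Summing over cubes and averaging over $\zeta$ gives risk at least $c\alpha$. □

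### F. Proof of Theorem 3

Constants may now depend on $\rho$, $q$ and $x$. Fix $r>0$ such that $q\ge q(x)/2$ and the smoothness assumptions hold on $B(x,r)$.

Put $h=(\psi q(x))^{-1/d}$ and $u_k=2^{k/d}h$. Let $K$ be the largest integer with $2u_{K-1}\le r$. Lemma 4 applies, and $2^K\asymp\psi$. So $P(T=\infty)\le Ce^{-c\psi}$. This event is negligible below, because $|\Pi_H\phi|\le\|\phi\|_\infty$ for every bounded $\phi$.

**(a)** The tail bound for $T$ gives $\mathbb E(\Pi_H\rho(x)-\rho(x))^2=O(h^2)$, which bounds the bias. The argument for (12) gives $\operatorname{Var}\bar\rho(x)=O(\tau h^2)$. By Jensen's inequality and conditioning on the centres,

$$\mathbb E\big(\hat f_1(x)-\bar\rho(x)\big)^2\le\frac{\|\rho\|_\infty}{n-\psi}\,\mathbb E|\theta(x)|^{-1}.$$

It remains to show that $\mathbb E|\theta(x)|^{-1}\le C_d\,\psi\|q\|_\infty$. Rescale space so that $\psi\|q\|_\infty=1$.

Let $z$ be the centre nearest to $x$, and let $R$ be the distance from $z$ to the nearest other centre. The closed cell contains the convex hull of $x$ and $B(z,R/2)$. Hence

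$$|\theta(x)|\ge cR^{d-1}\max(R,|x-z|)\ge cR^{d-1/2}|x-z|^{1/2}.$$

Let $z_j$ be the centre nearest to $x$ after $Z_j$ is removed. It is independent of $Z_j$, and equals $z$ unless $Z_j=z$. So

$$\frac c{|\theta(x)|}\le|x-z|^{-1/2}+\sum_j|x-z_j|^{-1/2}\,|Z_j-z_j|^{1/2-d}\,\mathbb 1(|Z_j-z_j|\le1).$$

Integrating out $Z_j$ in the $j$-th term gives a factor of at most $C/\psi$. Also, $|x-z_j|\ge|x-z|$, and $\mathbb E|x-z|^{-1/2}\le C$ because $P(|x-z|\le u)\le Cu^d$. This proves (a).

**(b)** Let $\phi$ be bounded, and $C^2$ on $B(x,r)$. Taylor's formula and the tail bound give

$$\mathbb E\Pi_H\phi(x)-\phi(x)=\nabla\phi(x)\cdot\mathbb E\xi+\tfrac12\operatorname{tr}\big(D^2\phi(x)\,\mathbb EM\big)+o(h^2),$$

where

$$M=\frac{\mathbb 1(T<\infty)}{|\theta(x)|}\int_{\theta(x)}(y-x)(y-x)^{\mathsf T}dy.$$

Rescale by $y\mapsto(y-x)/h$. Each point falls in a fixed ball with probability $O(1/\psi)$, and the total intensity on that ball tends uniformly to one. So, on every fixed ball, $Z$ and $W_i$ converge in total variation to a unit Poisson process $\Xi$, uniformly in $i$.

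On $\{T\le k\}$, the rescaled $\xi$ and $M$ are bounded functions of the points in a fixed ball, and this remains so after a point is added. By Lemma 4, the contribution of $\{T>k\}$ is uniformly small for large $k$. Using isotropy for the first limit, we obtain

$$h^{-2}\,\mathbb EM\to2b_dI,\qquad h^{-1}G(x+hy)\to G_\infty(y):=\mathbb E\big[\xi(\Xi\cup\{y\})-\xi(\Xi)\big].$$

Here $\xi(\Xi)$ is the centroid of the cell containing the origin.

By (4), $h^{-1}|G(x+hy)|\le Ce^{-c|y|^d}$, and $G$ vanishes outside $B(x,r)$. Dominated convergence in (3) gives

$$h^{-2}\,\mathbb E\xi\to\Big(\int G_\infty(y)\,y^{\mathsf T}dy\Big)\nabla\log q(x)=\beta\,\nabla\log q(x).$$

The matrix is a multiple $\beta I$ of the identity because it commutes with all orthogonal maps. The number $\beta$ depends only on $d$. Thus

$$\psi^{2/d}\big(\mathbb E\Pi_H\phi-\phi\big)(x)\to q^{-2/d}\big(b_d\Delta\phi+\beta\,\nabla\log q\cdot\nabla\phi\big)(x).\tag{13}$$

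We identify $\beta$ by conservation of mass. Take $q$ to be standard Gaussian, and let $\phi\in C_c^\infty$ be nonzero, radial and radially nonincreasing. Let $B$ be a ball containing the unit neighbourhood of the support of $\phi$.

Outside an event of probability at most $Ce^{-c\psi}$, every cell meeting that support lies in $B$. In that case $\int_B\Pi_H\phi=\int_B\phi$. The estimates above bound the left side of (13) uniformly on $B$, so its limit integrates to zero. Integration by parts gives

$$\Big(\beta+\frac{2b_d}d\Big)\int q^{-2/d}\,\nabla\log q\cdot\nabla\phi=0.$$

The integral is positive, so $\beta=-2b_d/d$. For general $q$, the limit in (13) is therefore $b_d\operatorname{div}(q^{-2/d}\nabla\phi)(x)$. Take $\phi=\rho$. □

### G. Proof of Proposition 3

Let $\kappa$ be the kernel. Constants may depend on $\kappa$ and $\rho$. Choose a small $u\ne0$ at which the characteristic function of $\rho$ does not vanish. Then

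$$\mathbb E\|f_\sigma-\rho\|_1\ge\|\mathbb Ef_\sigma-\rho\|_1\ge c\int\big(1-\cos(\sigma u\cdot y)\big)\kappa(y)\,dy\ge c\min(\sigma,1)^2.\tag{14}$$

The last step uses $1-\cos a\ge a^2/3$ for $|a|\le1$ when $\sigma\le1$. When $\sigma\ge1$, it uses continuity and the Riemann–Lebesgue lemma.

Now let $\sigma\le1$. Choose $r$ such that $\kappa$ gives mass at least $1/2$ to $B(0,r)$. Put

$$R=C_0\max(1,n\sigma^d)^{1/(d+\nu)},$$

with $C_0\ge2r$ large. Let $N$ be the number of sample points of norm greater than $R$, and let $A$ be the union of the balls of radius $r\sigma$ around them. Then

$$\int_Af_\sigma\ge\frac N{2n},\qquad\mu(A)\le CN\sigma^dR^{-d-\nu}\le\frac N{4n}.$$

Hence

$$\mathbb E\|f_\sigma-\rho\|_1\ge\frac{\mathbb EN}{4n}\ge c\max(1,n\sigma^d)^{-\nu/(d+\nu)}.\tag{15}$$

Use (14) when $\sigma\ge n^{-\nu/(2d+2\nu+d\nu)}$, and (15) otherwise.

For a stationary ensemble, the expectation over the tessellations, given the data, is the KDE with kernel $\kappa(y)=\mathbb E\big[\mathbb 1(y\in\theta(0))/|\theta(0)|\big]$. This is a probability density, and it is symmetric by stationarity. Jensen's inequality transfers the lower bound to the ensemble. □
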